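# Relocation-Invariant Potentials and Lazy Memoryless Algorithms for the $k$-Taxi Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalani (2026) analysed the hard $k$-taxi problem on weighted trees with a potential that depends only on the difference between the online and offline configurations. We ask what competitive ratio such a potential can prove for a lazy randomized algorithm on a general metric. Equivalently, we ask for the best ratio of a lazy memoryless algorithm against adaptive online adversaries.

Let $\gamma=\log_2(2-2/k)$. For $\Delta$ a power of two, the worst-case ratio over metrics of aspect ratio at most $\Delta$ is exactly $\frac{k(k-1)\Delta^{\gamma}-k}{k-2}$ for $k\ge3$, and exactly $\log_2\Delta+2$ for $k=2$. On snowflake metrics $\rho^\theta$, the worst-case ratio is finite if and only if $\theta<\log_2\frac{k}{k-1}$. On weighted trees of depth $d$, we obtain $O(d^\gamma\log 2d)$ for fixed $k$. Against oblivious adversaries, the value for $k=2$ is unchanged, and the worst-case ratio still grows as a positive power of $\Delta$ for each $k\ge3$.

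## 1 Introduction

In the hard $k$-taxi problem [FRR90], an online algorithm must bring one of its $k$ taxis to each pickup point. The taxi is then relocated to the passenger's destination for free. Free relocations constrain the potentials available for an analysis. Suppose that a potential depends only on the online configuration $X$ and the offline configuration $Y$, and is unchanged by relocations. Then it cannot depend on the locations of the taxis common to $X$ and $Y$, so it is a function of the signed measure $X-Y$. We call it a *difference potential*.

Coester and Koutsoupias [CK19] used a multiple of the minimum matching distance to show that the memoryless algorithm Flow is $(2^k-1)$-competitive on HSTs, and they proved a matching lower bound. Lalani [Lal26] gave a difference potential for weighted trees of depth $d$. It integrates the signed cut differences with coefficients from Buchbinder, Coester, and Naor [BCN23]. The ratio it proves for DoubleCoverage is $4d-1$ for $k=2$ and grows like $(k-1)^d$ for fixed $k\ge3$.

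Coester, Huang, and Poon [CHP26] recently obtained the ratio $9^{k-1}$ on every metric. Their algorithm remembers a ranking of the taxis, and their potential depends on this ranking. They also showed that no lazy memoryless algorithm is competitive for two taxis on the real line, even against oblivious adversaries. In contrast, the memoryless Harmonic algorithm [RS94] is competitive for $k$-server on every metric [Gro91].

Difference potentials therefore work on some spaces and fail on others. We ask how much they can prove on a general metric.

**Our Contributions.** We consider lazy randomized algorithms with $k\ge2$ taxis. For these, a difference potential proves the ratio $c$ exactly when some memoryless algorithm is $c$-competitive against adaptive online adversaries. DoubleCoverage is not lazy, but we show that the potential of [Lal26] also proves its ratio for a lazy algorithm.

Throughout the paper, let

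$$
\alpha=\log_2\frac{k}{k-1},\qquad \gamma=1-\alpha,\qquad
c(k,\Delta)=\begin{cases}\log_2\Delta+2,&k=2,\\[4pt] \dfrac{k(k-1)\Delta^\gamma-k}{k-2},&k\ge3.\end{cases}
$$

We give a difference potential with ratio $c(k,\Delta)$ on every metric of aspect ratio at most $\Delta$ (Theorem 7). When $\Delta$ is a power of two, no smaller ratio holds on all such metrics against adaptive online adversaries (Theorem 15). For other $\Delta$, the bound is tight within a factor of two. For example, the worst-case ratio for three taxis is $6\Delta^{\log_2(4/3)}-3$ at powers of two. We are not aware of an earlier tight bound in terms of $\Delta$ for any $k\ge2$.

The exponent $\alpha$ is also a sharp threshold. On metrics of the form $\rho^\theta$, where $\rho$ is any metric, difference potentials give a ratio depending only on $k$ and $\theta$ if and only if $\theta<\alpha$ (Theorems 9 and 15). For fixed $k$, we deduce the ratio $O(d^\gamma\log 2d)$ on weighted trees of depth $d$ (Corollary 10). This improves both on [Lal26] and on the linear bound obtained by running Flow on an approximating ultrametric.

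Against oblivious adversaries, the bound $c(2,\Delta)$ remains tight, and we prove a lower bound that is a positive power of $\Delta$ for every $k\ge3$ (Theorem 16).

One recurrence explains the exact ratio. Suppose that the configurations differ in one taxi, at distance $s$ from its offline partner. The adversary can relocate the other taxis so that the $k$ online taxis occupy the ends of a star with legs of length $s$, and then request the centre. If the algorithm cannot tell the legs apart, it pays $s$ and doubles the mismatch with probability $1-1/k$. The value $f(s)$ of the mismatch should therefore satisfy

$$
f(s)=s+(1-1/k)f(2s). \tag{1}
$$

For the upper bound, we use a concave solution of (1) as a matching cost and show that unequal legs are no worse. For the lower bound, Nešetřil's Ramsey theorem [Neš07] provides a space in which the algorithm gains nothing from distinguishing the legs. The use of Ramsey theory to make an algorithm order-invariant goes back to Yao [Yao81]; see [BKPTW20] for an application to memoryless assignment.

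Our lower bounds use very large finite spaces, which we do not claim to be trees. They do not imply the result of [CHP26] on the line. We leave open the optimal ratio on trees and the optimal exponent against oblivious adversaries for $k\ge3$.

## 2 Preliminaries

### 2.1 The Hard $k$-Taxi Problem

Let $(V,\operatorname{dist})$ be a metric space. Its *aspect ratio* is at most $\Delta$ if any two nonzero distances are within a factor $\Delta$ of each other. A configuration is a multiset of $k$ points, and $M(X,Y)$ is the minimum matching distance between configurations. We write $X-x+r$ for $X$ with one copy of $x$ replaced by $r$.

To serve a request $(r,s)$, an algorithm moves to a configuration containing $r$ and pays the distance moved. One taxi is then relocated from $r$ to $s$ at no cost. A *request at $r$* means $(r,r)$.

An algorithm is *lazy* if it moves only the serving taxi and uses a taxi at $r$ whenever it has one. It is *memoryless* if the distribution of its choice depends only on the current multiset $X$ and the request. The algorithm may depend arbitrarily on the metric space. From now on, **memoryless means lazy and memoryless**. Without laziness, an algorithm could store information in the positions of idle taxis.

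An *oblivious* adversary fixes the request sequence in advance and serves it optimally. An *adaptive online* adversary chooses each request after seeing the algorithm's earlier moves, and serves it before seeing the algorithm's response. Each adversary issues a bounded number of requests. An algorithm is $c$-competitive against a type of adversary if

$$
\mathbb E[\mathrm{ALG}]\le c\,\mathbb E[\mathrm{ADV}]+C
$$

for every adversary of that type. The constant $C$ may depend on the metric and the common initial configuration.

### 2.2 Difference Potentials

**Definition 1.** A *difference potential* is a nonnegative function $\Phi(X,Y)$ that depends only on $X-Y$. It *certifies* the ratio $c$ if the following conditions hold.

(i) For all $X,Y,Y'$, we have $\Phi(X,Y')\le\Phi(X,Y)+cM(Y,Y')$.

(ii) For every $X=\{x_1,\dots,x_k\}$ and $r\notin X$, there is a probability vector $p$ such that, for every $Y$ containing $r$,

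$$
\sum_j p_j\bigl[\operatorname{dist}(x_j,r)+\Phi(X-x_j+r,Y)\bigr]\le\Phi(X,Y).
$$

The next lemma is the standard correspondence between potentials and adaptive online adversaries [BBKTW94], applied to our setting.

**Lemma 2.** *A difference potential certifies $c$ if and only if some memoryless algorithm is $c$-competitive against adaptive online adversaries.*

*Proof.* Given $\Phi$, serve a pickup $r\notin X$ with taxi $j$ with probability $p_j$. The adversary's movement raises $\Phi$ by at most $c$ times its cost. The expected decrease of $\Phi$ during online movement pays for that movement, and relocation leaves $\Phi$ unchanged. Summing over requests proves competitiveness.

Conversely, given the algorithm, let $\Phi(X,Y)$ be the supremum of $\mathbb E[\mathrm{ALG}-c\,\mathrm{ADV}]$ over adversaries when play starts from $(X,Y)$. It is nonnegative because the adversary may stop at once. It is finite because an adversary starting at $X$ may first move to $Y$. Moving first from $Y$ to $Y'$ gives (i), and issuing a request at $r$ first gives (ii). Finally, a taxi common to $X$ and $Y$ can be relocated anywhere, and back again, at no cost to either player. Hence $\Phi$ depends only on $X-Y$. ∎

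## 3 Reweighted Matchings

### 3.1 A Matching Criterion

A *quasi-metric* is a function $F:V\times V\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. It need not be symmetric. Define

$$
\Phi_F(X,Y)=\min_{\sigma\in S_k}\sum_{i=1}^k F(x_i,y_{\sigma(i)}).
$$

The following lemma uses the exchange argument familiar from [CDRS93, CK19].

**Lemma 3.** *Let $F\le c\cdot\operatorname{dist}$ be a quasi-metric. Suppose that for every $X$ and $r\notin X$ there is a probability vector $p$ such that*

$$
\sum_j p_j\bigl[\operatorname{dist}(x_j,r)+F(x_i,x_j)\bigr]\le F(x_i,r)\qquad\text{for all }i. \tag{2}
$$

*Then $\Phi_F$ is a difference potential that certifies $c$.*

*Proof.* If $z$ belongs to both configurations, replacing matched pairs $(x,z),(z,y)$ by $(z,z),(x,y)$ does not increase the cost. Common taxis can therefore be cancelled, and $\Phi_F$ depends only on $X-Y$. Condition (i) follows from the triangle inequality.

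For (ii), let $x_i$ be matched to $r$ in an optimal matching, and suppose that $x_j$ moves to $r$. Match the two taxis at $r$ to each other. If $j\ne i$, match $x_i$ to the former partner $y$ of $x_j$, and note that $F(x_i,y)\le F(x_i,x_j)+F(x_j,y)$. In either case, $\Phi_F$ increases by at most $F(x_i,x_j)-F(x_i,r)$. Now apply (2). ∎

### 3.2 The Cut Potential on Trees

This subsection is needed only for comparison with [Lal26]. Let $V$ be the vertex set of a finite rooted weighted tree of depth $d$. Write $a_\ell$ and $b_\ell$ for the coefficients called $M_\ell$ and $-m_\ell$ in [BCN23, Section 5.1] and [Lal26, Section 6.1].

As shown there, $a_\ell$ is increasing, $b_\ell$ is decreasing, both lie in $[1,a_d]$, and $a_\ell+b_\ell$ is constant. Moreover, for $1\le t\le k$ and $1\le\ell<d$,

$$
a_1-(t-1)b_1\ge t,\qquad b_\ell-(t-1)b_{\ell+1}\ge t. \tag{3}
$$

The potential $\Phi_{\mathrm{tree}}$ is an integral over the tree. At a point on an edge of depth $\ell$, it charges $a_\ell$ for each excess online taxi below the point and $b_\ell$ for each excess offline taxi.

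**Proposition 4.** *The potential $\Phi_{\mathrm{tree}}$ certifies the ratio $a_d$.*

*Proof.* Let $F(x,y)$ be the length of the path from $x$ to $y$, with edges of depth $\ell$ weighted by $a_\ell$ when traversed upward and by $b_\ell$ when traversed downward. Every matching sends the excess across each cut. The matching in [Lal26, Appendix B] sends nothing else across, so $\Phi_{\mathrm{tree}}=\Phi_F$.

We verify (2) with a random walk, as for Flow. Let $S$ be the smallest subtree containing $X$. Walk directly from $r$ to $S$. Then choose edges of $S$ with probabilities inversely proportional to their lengths, stopping on reaching $X$. Let $p$ be the resulting distribution on taxis.

Fix $i$, and consider the length walked plus $F(x_i,v)$, where $v$ is the current vertex. This quantity does not increase on the way to $S$, since all weights are at least one. Suppose that $v\in S\setminus X$ has depth $\ell$ and has $t\le k$ neighbours in $S$. The expected change in one step is a positive multiple of

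$$
t-a_{\ell+1}+(t-1)b_{\ell+1}\qquad\text{or}\qquad t-b_\ell+(t-1)b_{\ell+1}.
$$

The first expression applies if $v$ has no parent in $S$, and the second otherwise. When $x_i$ lies below $v$, the second uses $a_{\ell+1}-a_\ell=b_\ell-b_{\ell+1}$. Both expressions are nonpositive by (3) and monotonicity. Optional stopping gives (2). ∎

## 4 The $k$-Taxi Problem on Metrics of Bounded Aspect Ratio

### 4.1 The Potential Function

Rescale the metric so that all nonzero distances lie in $[1/\Delta,1]$. Put $f(0)=0$ and, for $0<s\le2$,

$$
f(s)=\begin{cases}s\log_2(4/s),&k=2,\\[4pt] \dfrac{k}{k-2}\bigl((k-1)s^\alpha-s\bigr),&k\ge3.\end{cases}
$$

Since $2^\alpha=k/(k-1)$, this function satisfies (1) for $s\le1$, and $f(1)=f(2)=k$. It is concave. It is therefore nondecreasing on $[0,1]$, at least $k$ on $[1,2]$, and subadditive.

Consequently, $F(x,y):=f(\operatorname{dist}(x,y))$ is a metric. Since $f(s)/s$ is nonincreasing,

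$$
F\le\Delta f(1/\Delta)\cdot\operatorname{dist}=c(k,\Delta)\cdot\operatorname{dist}. \tag{4}
$$

### 4.2 Choosing the Probabilities

Throughout this subsection, let $k\ge3$. For $0<u\le2$ and $0<s,t\le1$, define

$$
h(u)=f'(u)+1=\frac{\alpha k(k-1)u^{-\gamma}-2}{k-2},\qquad
H(s,t)=f(s+t)-f(s)+t=\int_s^{s+t}h(u)\,du.
$$

The quantity $H(s,t)$ bounds the cost plus the potential increase when a taxi at distance $t$ serves the pickup, while the taxi matched to the pickup is another one, at distance $s$. By (1),

$$
f(s)-s=(k-1)H(s,s). \tag{5}
$$

**Lemma 5.** *The function $h$ is positive on $(0,2]$. For each $t\in(0,1]$, the ratio $R(s,t):=h(s+t)/H(s,t)$ is nondecreasing in $s\in(0,1]$.*

*Proof.* We first show that

$$
\alpha k^2-4>\gamma k,\qquad\text{equivalently}\qquad \alpha>\frac{k+4}{k(k+1)}. \tag{6}
$$

For $k=3$, this is the inequality $3^{12}>2^{19}$. For $k\ge4$, the bounds $\ln\frac{k}{k-1}\ge\frac2{2k-1}$ and $\ln2<0.7$ give $\alpha>\frac{20}{7(2k-1)}$. This suffices because

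$$
20k(k+1)-7(2k-1)(k+4)=(2k-7)(3k-4)>0.
$$

The function $h$ is decreasing, and $h(2)=\frac{\alpha k^2-4}{2(k-2)}>0$ by (6). Thus $h$ is positive.

Let $\kappa=-h'/h$. The reciprocal

$$
\frac1{\kappa(u)}=\frac1\gamma\left(u-\frac{2u^{1+\gamma}}{\alpha k(k-1)}\right)
$$

is positive and concave on $(0,2]$. Hence $\kappa$ is first nonincreasing and then nondecreasing, where the second part may be empty. Differentiation gives

$$
\frac{\partial}{\partial s}\log R(s,t)=\frac{J(s,s+t)}{H(s,t)},\qquad
J(s,z):=\int_s^z h(u)\bigl(\kappa(u)-\kappa(z)\bigr)\,du.
$$

It remains to prove that $J(s,z)\ge0$ for $0<s\le1$ and $s\le z\le2$.

We have $\partial_zJ(s,z)=-\kappa'(z)\int_s^z h$. Thus $J(s,\cdot)$ starts at zero, is first nondecreasing, and is then nonincreasing. It follows that $J(s,z)\ge\min\{0,J(s,2)\}$.

Since $\int_1^2h=f(2)-f(1)+1=1$, inequality (6) gives

$$
J(1,2)=h(1)-h(2)-\kappa(2)=\frac{\alpha k}{2}\left(1-\frac{\gamma k}{\alpha k^2-4}\right)>0.
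$$

In particular, $\kappa(u)>\kappa(2)$ for some $u\in[1,2]$. The shape of $\kappa$ then implies $\kappa\ge\kappa(2)$ on $(0,1]$. Therefore $J(s,2)\ge J(1,2)>0$ for all $s\le1$. ∎

Assign to a taxi at distance $t$ from the pickup the weight

$$
\pi(t)=\exp\left(\int_t^1R(u,u)\,du\right).
$$

**Lemma 6.** *For all $s,t\in(0,1]$, we have $\pi(t)H(s,t)\le\pi(s)H(s,s)$.*

*Proof.* The derivative of $\log(\pi(t)H(s,t))$ with respect to $t$ is $R(s,t)-R(t,t)$. By Lemma 5, it is nonnegative for $t<s$ and nonpositive for $t>s$. ∎

### 4.3 Finalizing the Analysis

**Theorem 7.** *Let $k\ge2$ and $\Delta\ge1$. On every metric of aspect ratio at most $\Delta$, the potential $\Phi_F$ certifies $c(k,\Delta)$. In particular, some memoryless algorithm is $c(k,\Delta)$-competitive against adaptive online adversaries.*

*Proof.* By (4) and Lemmas 2 and 3, it suffices to verify (2). Put $d_j=\operatorname{dist}(x_j,r)$. For $j\ne i$, we have $F(x_i,x_j)\le f(\min\{1,d_i+d_j\})$. Thus it is enough to find $p$ such that, for every $i$,

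$$
\sum_{j\ne i}p_j\bigl[f(\min\{1,d_i+d_j\})-f(d_i)+d_j\bigr]\le p_i\bigl(f(d_i)-d_i\bigr). \tag{7}
$$

*Case $k\ge3$.* Choose $p_j$ proportional to $\pi(d_j)$. Since $f\ge f(1)$ on $[1,2]$, the bracket in (7) is at most $H(d_i,d_j)$. By Lemma 6, each of the $k-1$ summands is at most $p_iH(d_i,d_i)$. Equation (5) completes this case.

*Case $k=2$.* Put $s=d_1$, $t=d_2$, and $A=f(\min\{1,s+t\})$. Choose $p_1$ and $p_2$ proportional to the positive numbers $A-f(s)+t$ and $f(s)-s$, respectively. Then (7) is an equality for $i=1$. For $i=2$, it reads

$$
\bigl(A-f(s)+t\bigr)\bigl(A-f(t)+s\bigr)\le\bigl(f(s)-s\bigr)\bigl(f(t)-t\bigr). \tag{8}
$$

A proof of (8) is given in Appendix A. ∎

## 5 The $k$-Taxi Problem on Snowflakes and Weighted Trees

For $0<\theta\le1$, a metric is a *$\theta$-snowflake* if it equals $\rho^\theta$ for some metric $\rho$. We place no restriction on its aspect ratio. Put

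$$
K(x)=(1+x)^\theta-x^\theta,\qquad\lambda=K(1)=2^\theta-1.
$$

**Lemma 8.** *For $0<\theta<1$, there is $\beta>0$ such that $K(x)\le\min\{1,\lambda x^{-\beta}\}$ for all $x>0$.*

*Proof.* Subadditivity of $x^\theta$ gives $K\le1$. With $w=x/(1+x)$,

$$
-\frac{xK'(x)}{K(x)}=\theta\left(\frac{1-w}{1-w^\theta}-1\right).
$$

This is positive, and it increases with $w$ because $w^\theta$ is concave. Thus $\log K$ is a decreasing concave function of $\log x$. Its tangent at $x=1$ gives the second bound. ∎

**Theorem 9.** *If $0<\theta<\alpha$, then on every $\theta$-snowflake the potential $cM$ certifies the ratio*

$$
c=\frac{k}{\lambda^{k-1}\bigl(1-(k-1)\lambda\bigr)}.
$$

*Proof.* The assumption on $\theta$ says that $(k-1)\lambda<1$. We verify (2) for $F=c\cdot\operatorname{dist}$.

Order the taxis so that the numbers $\rho_j:=\rho(x_j,r)$ are nondecreasing, and put $d_j=\rho_j^\theta$. Define

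$$
u_1=1,\qquad u_{j+1}=u_j\max\bigl\{\lambda,(\rho_j/\rho_{j+1})^\beta\bigr\}.
$$

Then $\lambda^{k-1}\le u_j\le1$ for every $j$. We claim that

$$
u_jK(\rho_i/\rho_j)\le\lambda u_i\qquad(j\ne i). \tag{9}
$$

If $j<i$, then $u_i\ge u_j(\rho_j/\rho_i)^\beta$, and Lemma 8 gives (9). If $j>i$, consider the factors $u_{\ell+1}/u_\ell$ for $i\le\ell<j$. If one of them equals $\lambda$, then $u_j\le\lambda u_i$, and we use $K\le1$. Otherwise $u_j=u_i(\rho_i/\rho_j)^\beta$, and Lemma 8 again gives (9).

Choose $p_j$ proportional to $u_j/d_j$. The triangle inequality for $\rho$ gives $\operatorname{dist}(x_i,x_j)-d_i\le d_jK(\rho_i/\rho_j)$. Hence, after multiplication by $\sum_ju_j/d_j$, the left side of (2) minus its right side is at most

$$
\sum_ju_j+c\sum_{j\ne i}u_jK(\rho_i/\rho_j)-cu_i
\le k-cu_i\bigl(1-(k-1)\lambda\bigr)\le0. \qquad\blacksquare
$$

**Corollary 10.** *Fix $k\ge2$. Consider the shortest-path metric of a finite connected weighted graph in which every simple path has at most $L$ edges. A difference potential certifies the ratio $O(L^\gamma\log 2L)$. This applies with $L=2d$ to weighted trees of depth $d$, and with $L=n-1$ to arbitrary $n$-point metrics.*

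*Proof.* Put $\varepsilon=\alpha/\log_2(4L)$ and $\theta=\alpha-\varepsilon$. Let $\rho$ be the shortest-path metric obtained by raising every edge length to the power $1/\theta$. Comparing the $\ell_1$ and $\ell_{1/\theta}$ norms of the edge lengths along a path gives

$$
\rho^\theta\le\operatorname{dist}\le L^{1-\theta}\rho^\theta.
$$

Let $c$ be the ratio in Theorem 9. Its proof shows that $F=L^{1-\theta}c\rho^\theta$ satisfies (2) for $\operatorname{dist}$, so $\Phi_F$ certifies $L^{1-\theta}c$. Finally,

$$
L^{1-\theta}\le2L^\gamma,\qquad \lambda\ge2^{\alpha/2}-1,\qquad 1-(k-1)\lambda=k(1-2^{-\varepsilon})\ge k\varepsilon/2. \qquad\blacksquare
$$

## 6 Lower Bounds

### 6.1 Free Strategies

An adversary's strategy is *free from $Y$* if, starting from $Y$, the adversary already has a taxi at every pickup and makes no paid move. An oblivious free strategy is simply a request sequence. Such strategies are the taxi analogue of the lazy adversaries studied for Harmonic [RS94, BCNR02].

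**Lemma 11.** *Let $V$ be finite, with at least $k$ points and all nonzero distances at least one. Suppose that a memoryless algorithm is $c$-competitive against one of the two types of adversary. If $y\in Y$ and the algorithm starts at $X=Y-y+x$, then its expected cost on any strategy of that type that is free from $Y$ is at most $c\operatorname{dist}(x,y)$.*

*Proof.* Let $E$ be this expected cost. Starting with both players at $X$, define a *block* as follows.

1. The adversary moves a taxi from $x$ to $y$ and plays the given strategy.
2. It relocates its taxis to $k$ distinct points and requests these points cyclically for $N$ rounds.
3. It relocates its taxis back to $X$.

The adversary pays $\operatorname{dist}(x,y)$ for the block.

Every round in step 2 that begins with different configurations costs the algorithm at least one. Once the configurations agree, laziness keeps them equal. If $\eta_N$ is the probability that they differ at the end of the block, competitiveness therefore gives $N\eta_N\le c\operatorname{dist}(x,y)+C$.

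Now repeat the block $n$ times, letting an adaptive adversary stop if a block ends in disagreement. Each block begins with both players at $X$ with probability at least $1-n\eta_N$. Since the algorithm is memoryless,

$$
n(1-n\eta_N)E\le nc\operatorname{dist}(x,y)+C.
$$

Let $N\to\infty$ and then $n\to\infty$. ∎

### 6.2 Ordered Metric Spaces

An *ordered* metric space carries a linear order on its points. A *copy* of such a space is its image under an order-preserving isometric embedding.

**Theorem 12** ([Neš07]). *For all finite ordered metric spaces $P,Q$ and every positive integer $q$, there is a finite ordered metric space $V$ with the following property. For every $q$-colouring of the copies of $P$ in $V$, there is a copy of $Q$ in $V$ in which all copies of $P$ have the same colour.*

A *$t$-simplex* is a set of between $2$ and $k+1$ points whose pairwise distances all equal $2^t$.

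For $1\le j\le k-1$, a *$(t,j)$-gadget* is a disjoint union $B\cup Z$ with $|B|=j$ and $|Z|=k+1-j$. Distances within $Z$ equal $2^{t+1}$, and all other nonzero distances equal $2^t$. Thus $Z$ is a $(t+1)$-simplex, and $B+z$ is a $t$-simplex for each $z\in Z$. The points of $Z$ are consecutive in the order, so there are $j+1$ ordered $(t,j)$-gadgets, one for each position of $Z$ relative to $B$.

Let $Q_T$ be the disjoint union of all ordered gadgets with $0\le t<T$. We order the gadgets one after another and put points of different gadgets at distance $2^T$. This defines an ordered metric space.

**Lemma 13.** *For all $T$ and $q$, there is a finite ordered metric space $(V,\rho)$, with all nonzero distances at least one, that has the following property. For every $q$-colouring of its $t$-simplices, $0\le t\le T$, there is a copy of $Q_T$ in which the colour of a $t$-simplex depends only on $t$ and its size.*

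*Proof.* There are finitely many ordered simplices to consider, up to isomorphism. Starting with $Q_T$, apply Theorem 12 once for each of them, taking the previous space as $Q$. Passing to nested copies in the reverse order gives the colouring property.

Finally, raise all nonzero distances below one to one. The result is a metric, and all existing simplices and copies of $Q_T$ are preserved. ∎

### 6.3 Doubling the Mismatch

Put $j_t=\lfloor k/2\rfloor$ for even $t$ and $j_t=\lceil k/2\rceil$ for odd $t$, so that $j_t+j_{t+1}=k$. Define

$$
\tau_t=\begin{cases}1-1/k&\text{for adaptive online adversaries},\\ j_t/(j_t+1)&\text{for oblivious adversaries},\end{cases}
\qquad \sigma_t=\prod_{i=1}^t\tau_i,
$$

with $\sigma_0=1$.

Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega\circ\rho$ is a metric whenever $\rho$ is.

**Lemma 14.** *Fix a type of adversary, and suppose that $0<c<\sum_{t\ge0}\sigma_t\,\omega(2^t)$. There is a finite metric space $(V,\rho)$, with all nonzero distances at least one, such that no memoryless algorithm on $(V,\omega\circ\rho)$ is $c$-competitive against that type of adversary.*

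*Proof.* Choose $T$ and $\varepsilon>0$ such that

$$
\sum_{t<T}\sigma_t\,\omega(2^t)-T\varepsilon>c. \tag{10}
$$

Take $(V,\rho)$ from Lemma 13. The number of colours required below depends only on $k,c,\omega,T,\varepsilon$, so it can be fixed before $V$ is chosen. Simplices and gadgets refer to $\rho$, while costs refer to $\operatorname{dist}=\omega\circ\rho$. Simplices whose colour we do not specify are coloured arbitrarily.

Suppose that a memoryless algorithm is $c$-competitive. We construct nonnegative numbers $w_0,\dots,w_T$ such that

$$
w_0\le c,\qquad w_t+\varepsilon\ge\omega(2^t)+\tau_{t+1}w_{t+1}\quad(0\le t<T). \tag{11}
$$

Multiplying by $\sigma_t\le1$ and summing then contradicts (10).

*Adaptive online adversaries.* Let $W(x,y)$ be the supremum of the algorithm's expected cost over free strategies, starting from configurations with $X-Y=x-y$. The locations of the $k-1$ common taxis are irrelevant, since the adversary can relocate them for free. By Lemma 11, $0\le W(x,y)\le c\operatorname{dist}(x,y)$.

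Colour each two-point simplex $x<y$ by

$$
\bigl(\lfloor W(x,y)/\varepsilon\rfloor,\ \lfloor W(y,x)/\varepsilon\rfloor\bigr),
$$

and take the copy of $Q_T$ given by Lemma 13. Let $w_t$ be the minimum of $W(x,y)$ over pairs in this copy with $\rho(x,y)=2^t$. Then $w_0\le c$.

Fix $t<T$ and a pair $(x,y)$ attaining $w_t$. Choose the $(t,1)$-gadget $\{r\}\cup Z$ in which $Z$ lies on the same side of $r$ as $x$ does of $y$. The colouring gives $W(z,r)\le w_t+\varepsilon$ for all $z\in Z$.

Let $p$ be the algorithm's distribution for a request at $r$ from configuration $Z$, and choose $z\in Z$ with $p_z\le1/k$. Start from $X=Z$ and $Y=Z-z+r$, and request $r$. The algorithm pays $\omega(2^t)$. If it uses the taxi at $z'\ne z$, the new difference is $z-z'$. Therefore

$$
W(z,r)\ge\omega(2^t)+\sum_{z'\ne z}p_{z'}W(z,z')\ge\omega(2^t)+(1-1/k)w_{t+1},
$$

which proves (11).

*Oblivious adversaries.* The adversary can no longer observe which of its taxis is uncovered, so we keep track of a distribution.

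Let $S$ be a $t$-simplex with $j_t+1$ points, let $x\in S$, and let $\mu$ be a nonnegative weight vector on $S-x$, with total weight $|\mu|$. Choose any configuration $Y\supseteq S-x$, and define

$$
W(x,S,\mu)=\sup_{\xi}\sum_{b\in S-x}\mu(b)\,\operatorname{cost}(Y-b+x,\xi).
$$

Here $\xi$ ranges over sequences that are free from $Y$, and $\operatorname{cost}(X,\xi)$ is the algorithm's expected cost on $\xi$ from $X$. The taxis of $Y$ outside the chosen copy of $S-x$ are present in every configuration $Y-b+x$. They can be relocated for free in all these configurations at once, so the choice of $Y$ is irrelevant.

The function $W$ is positively homogeneous in $\mu$. By Lemma 11, it satisfies $0\le W\le c\,\omega(2^t)|\mu|$ and is $c\,\omega(2^t)$-Lipschitz in $\mu$ for the $\ell_1$ norm.

Identify $S$ with $\{0,\dots,j_t\}$ using the order, and restrict $\mu$ to probability vectors. Each $S$ now defines a function of $(x,\mu)$ on one fixed compact set. The functions obeying the bounds above form a totally bounded family in the supremum norm. Partition this family into finitely many classes of diameter at most $\varepsilon$, and colour $S$ by the class of its function.

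Take the copy of $Q_T$ given by Lemma 13. Let $w_t$ be the minimum of $W(x,S,\mu)$ over $t$-simplices $S$ of size $j_t+1$ in this copy, points $x\in S$, and probability vectors $\mu$. Again $w_0\le c$.

Fix $t<T$ and a triple $(x,S,\mu)$ attaining $w_t$. Choose the $(t,j_t)$-gadget $B\cup Z$ in which $Z$ has the same position relative to $B$ as $x$ has relative to $S-x$. Transfer $\mu$ to $B$ using the order. Then $|Z|=j_{t+1}+1$, and

$$
W(z,B+z,\mu)\le w_t+\varepsilon\qquad\text{for all }z\in Z.
$$

For $z\in Z$, use the offline configuration $Y_z=(B\cup Z)-z$. The corresponding online configuration is $(B\cup Z)-b$, with $b$ drawn from $\mu$. *Its distribution does not depend on $z$.*

Request the points of $B$ cyclically for $N>c$ rounds. This sequence is free from every $Y_z$. The algorithm always leaves exactly one point of $B\cup Z$ uncovered, and once that point lies in $Z$, it stays fixed. Let $\nu(z')$ be the probability that the final uncovered point is $z'\in Z$.

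Every round that begins with the uncovered point in $B$ costs at least $\omega(2^t)$. This includes the first round. It also follows from Lemma 11 that $N(1-|\nu|)\le c$.

Choose $z\in Z$ with $\nu(z)\le|\nu|/|Z|$, and append any sequence that is free from $Y_z$. If the uncovered point is $z'\in Z-z$, the algorithm starts this sequence at $Y_z-z'+z$. Discarding the nonnegative costs of the other outcomes gives

$$
\begin{aligned}
W(z,B+z,\mu)&\ge\omega(2^t)+W\bigl(z,Z,\nu|_{Z-z}\bigr)\\
&\ge\omega(2^t)+\left(1-\frac cN\right)\frac{j_{t+1}}{j_{t+1}+1}\,w_{t+1}.
\end{aligned}
$$

Letting $N\to\infty$ proves (11). ∎

### 6.4 Finalizing the Analysis

**Theorem 15.** *Let $k\ge2$, and consider adaptive online adversaries.*

*(a) If $\Delta\ge1$ is a power of two and $c<c(k,\Delta)$, there is a finite metric of aspect ratio at most $\Delta$ on which no memoryless algorithm is $c$-competitive.*

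*(b) If $\alpha\le\theta\le1$, then for every $c$ there is a finite $\theta$-snowflake on which no memoryless algorithm is $c$-competitive.*

*In both cases, no difference potential certifies $c$ on that space.*

*Proof.* For (a), apply Lemma 14 with $\omega(s)=\min\{s,\Delta\}$. All nonzero distances then lie in $[1,\Delta]$. The sum

$$
\Sigma(\Delta)=\sum_{t\ge0}(1-1/k)^t\min\{2^t,\Delta\}
$$

satisfies $\Sigma(1)=k$ and $\Sigma(2\Delta)=1+(2-2/k)\Sigma(\Delta)$. The function $c(k,\cdot)$ satisfies the same equations, so the two agree at powers of two.

For (b), take $\omega(s)=s^\theta$. Every term $(1-1/k)^t2^{\theta t}$ is at least one, so the sum in Lemma 14 diverges. The last assertion follows from Lemma 2. ∎

The same recurrence, together with $c(k,\Delta)\ge k$, gives $c(k,2\Delta)\le2c(k,\Delta)$. Theorem 7 is therefore tight within a factor of two for every $\Delta\ge1$.

**Theorem 16.** *Let $\Delta\ge1$ be a power of two. Suppose that $k=2$ and $c<\log_2\Delta+2$, or that $k\ge3$ and*

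$$
c<\frac{k+1}{2}\,\Delta^{\gamma'},\qquad\text{where }\gamma'=1-\frac12\log_2\frac{k+3}{k-1}>0.
$$

*There is a finite metric of aspect ratio at most $\Delta$ on which no memoryless algorithm is $c$-competitive against oblivious adversaries.*

*Proof.* Again take $\omega(s)=\min\{s,\Delta\}$. For $k=2$, we have $\tau_t=1/2$, so the sum in Lemma 14 equals $c(2,\Delta)$.

For $k\ge3$, put $\eta=\sqrt{(k-1)/(k+3)}$. The product $\tau_1\tau_2$ equals $\eta^2$ for odd $k$, and equals $k^2/(k+2)^2\ge\eta^2$ for even $k$. Since $\tau_1\ge\tau_2$ and the factors alternate, $\sigma_t\ge\eta^t$ for every $t$. Moreover, $\eta\ge(k-1)/(k+1)$. Writing $\Delta=2^m$, we obtain

$$
\sum_{t\ge0}\sigma_t\,\omega(2^t)\ge\Delta\sum_{t\ge m}\eta^t=\frac{\Delta^{\gamma'}}{1-\eta}\ge\frac{k+1}{2}\,\Delta^{\gamma'}. \qquad\blacksquare
$$

## A Proof of the Two-Taxi Inequality

*Proof of (8).* Here $f(s)=s\log_2(4/s)$. By symmetry, assume $0<s\le t\le1$. Put

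$$
g(s)=f(s)-s,\qquad z=s+t,\qquad\delta=t-s,\qquad v=\delta/z,\qquad\ell=f(z)/z=2-\log_2z.
$$

The left side of (8) is $(A-g(s)+\delta)(A-g(t)-\delta)$. After expansion, (8) becomes

$$
A\bigl(A-g(s)-g(t)\bigr)\le\delta\bigl(f(t)-f(s)\bigr). \tag{12}
$$

Define

$$
\begin{aligned}
P&=\tfrac12\bigl[(1+v)\log_2(1+v)+(1-v)\log_2(1-v)\bigr],\\
Q&=\tfrac12\bigl[(1+v)\log_2(1+v)-(1-v)\log_2(1-v)\bigr].
\end{aligned}
$$

Substituting $s=z(1-v)/2$ and $t=z(1+v)/2$ gives

$$
g(s)+g(t)=z(\ell-P),\qquad\delta\bigl(f(t)-f(s)\bigr)=z^2\bigl((\ell+1)v^2-vQ\bigr).
$$

For $0\le v\le1$, we have the power series

$$
P\ln2=\sum_{n\ge1}\frac{v^{2n}}{2n(2n-1)},\qquad
(2P+vQ)\ln2=2v^2+\sum_{n\ge2}\frac{(n-2)\,v^{2n}}{n(2n-1)(2n-2)}.
$$

All coefficients are nonnegative, and $P=Q=1$ at $v=1$. Hence

$$
\frac{v^2}{2\ln2}\le P\le v^2,\qquad2P+vQ\le3v^2.
$$

The right side of (12) is therefore at least $z^2\bigl((\ell-2)v^2+2P\bigr)$.

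*Case $z\le1$.* Here $A=z\ell$ and $\ell\ge2$. The left side of (12) equals

$$
z^2\ell P=z^2\bigl((\ell-2)P+2P\bigr),
$$

and the claim follows from $P\le v^2$.

*Case $1<z\le2$.* Here $A=2$, so the left side of (12) equals $2(2-f(z)+zP)$. The right side minus the left side is at least

$$
2\bigl(f(z)-2\bigr)+2z(z-1)P-\delta^2\log_2z
\ \ge\ 2\bigl(f(z)-2\bigr)-\frac{\delta^2}{\ln2}\left(\ln z-1+\frac1z\right). \tag{13}
$$

Put $y=(z-1)(2-z)\in[0,1/4]$. Since $f(1)=f(2)=2$ and $f''\le-1/(2\ln2)$ on $[1,2]$, we have $f(z)-2\ge y/(4\ln2)$. Also, $t\le1$ gives $\delta\le2-z$, and

$$
0\le\ln z-1+\frac1z=\int_1^z\frac{u-1}{u^2}\,du\le\frac{(z-1)^2}{2}.
$$

The right side of (13) is thus at least $(y-y^2)/(2\ln2)\ge0$. ∎
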